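# Deterministic Distributed Linearly Separable Computation via Interpolation in a Single Cyclic Code

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed linearly separable computation (DLSC), a master seeks $K_c$ prescribed linear combinations of $K$ messages from $N$ workers, any $S$ of which may straggle. For $N\mid K$ and a field containing a primitive $N$-th root of unity, Mathew and Krishnan showed that a suitable chain of $K_c$ nested cyclic codes yields a scheme with computation load $M=\frac KN(S+K_c)$. We give a short proof that does not use the chain. Over the same fields, any cyclic code of distance at least $S+1$ with $K_c$ independent codewords supported in a set $\mathcal T$ yields load $\frac KN|\mathcal T|$. The proof consists of the equality of row and column rank, followed by one polynomial evaluation. It also gives their communication-efficient extension. For linear schemes with cyclic data assignment, we prove their matching converse under the weaker condition $K\ge K_cN$.

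## I. Introduction

Redundant computation allows a distributed system to finish without waiting for its slowest workers, the *stragglers*. Gradient coding [2] does this for a sum of messages, and DLSC [3] does it for several linear combinations at once. Raviv et al. [4] built gradient codes from the cyclic shifts of one word of a cyclic MDS code. Computation was traded against communication in [5], [6] and [7]. In the last of these, the master reads its answer from the values of an interpolated polynomial.

For arbitrary demands, the load $\frac KN(S+K_c)$ goes back to the Short-Dot scheme of Dutta, Cadambe and Grover [8, Theorem 1], stated over the reals. Its proof needs an MDS generator matrix with a second family of nonzero minors [8, Remark 1]. A recent construction for a single sum [9, Sec. II-C] similarly starts from two nested MDS codes. Mathew and Krishnan [1, Theorem 1] reached the same load with cyclic codes that need not be MDS. This admits locally recoverable codes (LRCs), which tolerate some patterns of more than $S$ stragglers. Their proof uses a chain of $K_c$ cyclic codes and a generator matrix adapted to that chain.

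In [1], [8] and [9], the responses form a codeword, and the demand is read from certain linear functionals of it. One must then show, for every data fragment, that these functionals are independent on the codewords with the permitted support. The MDS conditions and the chain serve this purpose. We observe that for a cyclic code nothing has to be verified if the functionals are chosen *after* the codewords. Any $K_c$ independent words can be interpolated at some $K_c$ roots of unity, and the same roots serve all their cyclic shifts.

### Our Contributions

Throughout, $N\mid K$. The constructions assume, as does that of [1], a primitive $N$-th root of unity.

- We construct a DLSC scheme from one cyclic code and $K_c$ independent codewords (Theorem 1). The main theorem of [1] is a special case (Corollary 1), with the same data assignment and, for a suitable choice of roots, the same encoding matrix up to a scalar.
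- We obtain the Reed–Solomon (RS) and LRC instances by counting dimensions, and the communication-efficient scheme by renumbering submessages (Theorem 3).
- We prove the converse for linear schemes with cyclic assignment whenever $K\ge K_cN$, without a pigeonhole argument (Theorem 2).

### A. Notation

We write $[a:b]=\{a,\ldots,b\}$. The field $\mathbb F$ contains a primitive $N$-th root of unity $\alpha$. It therefore has $N$ distinct $N$-th roots of unity, and $N\neq0$ in $\mathbb F$.

A word of $\mathbb F^N$ is identified with the polynomial of degree less than $N$ whose coefficients are its entries. Its support is the set of positions in $[0:N-1]$ where it is nonzero. Polynomials are multiplied modulo $x^N-1$, so $x^{-k}c(x)$ is the word $c$ shifted cyclically $k$ places to the left. Evaluation at an $N$-th root of unity respects this multiplication. A cyclic code is a subspace of $\mathbb F^N$ closed under shifts.

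### B. System Model and Problem Formulation

We use the cyclic $(K,N,S,M,K_c)$ model of [1]. There are $K$ data fragments $D_0,\ldots,D_{K-1}$, and processing $D_k$ produces a message $P_k\in\mathbb F^L$. A set $\mathcal T\subseteq[0:N-1]$, fixed before the demand is known, determines which fragments the workers $W_0,\ldots,W_{N-1}$ hold:

$$
W_i\text{ holds }D_k\iff (i+k)\bmod N\in\mathcal T. \tag{1}
$$

Each worker thus holds $M=\frac KN|\mathcal T|$ fragments. The set $\mathcal T$ is called $\mathcal S_0^{(0)}$ in [1].

A demand is a matrix $\mathbf A=[a_{l,k}]\in\mathbb F^{K_c\times K}$, with rows indexed by $l\in[1:K_c]$. Given $\mathbf A$, a scheme specifies an encoding matrix $\mathbf\Phi=[\phi_{i,k}]\in\mathbb F^{N\times K}$ with $\phi_{i,k}=0$ unless $W_i$ holds $D_k$. Worker $W_i$ sends

$$
Y_i=\sum_k\phi_{i,k}P_k .
$$

For all values of the messages, any $N-S$ responses must determine the $K_c$ sums $\sum_k a_{l,k}P_k$.

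## II. Cyclic DLSC by Interpolation

We first give the construction and its proof, and deduce the theorem of [1]. We then specialize to RS codes and LRCs.

### A. General Construction Based on a Single Cyclic Code

Let $\mathcal C$ be a cyclic code of length $N$ and minimum distance at least $S+1$. Let $c_1,\ldots,c_{K_c}\in\mathcal C$ be linearly independent words supported in $\mathcal T$, and let $\mathcal V$ be their span.

*Nodes.* Form the $K_c\times N$ matrix whose $l$-th row lists the values of $c_l$ at the $N$-th roots of unity. A nonzero polynomial of degree less than $N$ cannot vanish at $N$ points, so the rows are independent. Hence some $K_c$ columns are independent. Let $\beta_1,\ldots,\beta_{K_c}$ be the corresponding roots, which we call the *nodes*. Then

$$
v\mapsto\bigl(v(\beta_1),\ldots,v(\beta_{K_c})\bigr)\quad\text{is a bijection from }\mathcal V\text{ to }\mathbb F^{K_c}. \tag{2}
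$$

*Encoding.* For each $k\in[0:K-1]$, let $v_k\in\mathcal V$ be the word with

$$
v_k(\beta_l)=\beta_l^{\,k}\,a_{l,k},\qquad l\in[1:K_c], \tag{3}
$$

and take $x^{-k}v_k(x)$ as column $k$ of $\mathbf\Phi$. Then $\phi_{i,k}$ is the entry of $v_k$ at position $(i+k)\bmod N$. It vanishes unless that position lies in $\mathcal T$, as (1) requires.

*Decoding.* Collect the responses in

$$
Y(x)=\sum_i Y_i\,x^i=\sum_k x^{-k}v_k(x)\,P_k .
$$

Since $\mathcal C$ is cyclic, each of the $L$ components of $Y(x)$ is a word of $\mathcal C$. The master therefore restores the missing responses by erasure decoding, which succeeds for any $S$ erasures. By (3), evaluating at the nodes gives

$$
Y(\beta_l)=\sum_k\beta_l^{-k}v_k(\beta_l)P_k=\sum_k a_{l,k}P_k,\qquad l\in[1:K_c].
$$

These are the demanded sums. This proves the following theorem.

**Theorem 1.** *Let $\mathbb F$ contain a primitive $N$-th root of unity, and let $N\mid K$. Suppose that a length-$N$ cyclic code $\mathcal C$ over $\mathbb F$ has minimum distance at least $S+1$ and contains $K_c$ linearly independent words supported in $\mathcal T$. Then the construction above, with any nodes satisfying (2), is a cyclic $(K,N,S,M,K_c)$ DLSC scheme with $M=\frac KN|\mathcal T|$ for every demand $\mathbf A\in\mathbb F^{K_c\times K}$. Such nodes always exist. Recovery succeeds from any $N-S$ workers, and more generally whenever $\mathcal C$ can correct erasures at the positions of the stragglers.*

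**Corollary 1** (Mathew and Krishnan [1, Theorem 1], with its extension to $N\mid K$). *Over such a field, let $\mathcal C_1\subsetneq\cdots\subsetneq\mathcal C_{K_c}$ be length-$N$ cyclic codes, where $\mathcal C_l$ has minimum distance $S+K_c-l+1$. Suppose that minimum-weight words $c_l\in\mathcal C_l$ have nested supports. Then $\mathcal T=\operatorname{supp}(c_1)$ gives a cyclic DLSC scheme with $M=\frac KN(S+K_c)$ that recovers every demand from any $N-S$ workers.*

*Proof.* The code $\mathcal C=\mathcal C_{K_c}$ has distance $S+1$ and contains every $c_l$. The supports of the $c_l$ decrease strictly, so these words are independent and supported in $\mathcal T$. Since $|\mathcal T|=S+K_c$, Theorem 1 applies. ∎

The particular encoding matrix of [1] is, up to the factor $N$, the one given by one choice of nodes. Appendix A identifies this choice, so Theorem 1 also establishes the correctness of that exact construction.

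**Remark 1.** Taking codewords as the columns of $\mathbf\Phi$ is an idea from [4], [8] and [1]. That a shift rescales the values at roots of unity is classical and is used in [1, Appendix A]; for $K_c=1$, our argument is essentially the one there. The new step is to select all $K_c$ nodes by rank. It makes the intermediate codes, their dimensions and distances, the minimum-weight words, the ordered generator matrix and the triangularity lemma of [1] unnecessary. It also needs neither family of nonzero minors from [8]. The only nonsingular matrix used for encoding is one $K_c\times K_c$ matrix, which exists automatically and serves all fragments and demands.

**Remark 2.** The smallest admissible $|\mathcal T|$ is, by definition, the $K_c$-th generalized Hamming weight of $\mathcal C$ [10].

**Remark 3.** In [1], the root of unity appears in the construction rather than in the theorem statement. It cannot simply be omitted. Take $\mathbb F_2$, $N=K=3$, $S=K_c=1$, the even-weight code, and the demand $P_0+P_1+P_2$. With $M=2$, both permitted entries in each column of $\mathbf\Phi$ must equal $1$, since otherwise one straggler removes a message entirely. Every row then has even weight, so the rows cannot span $(1,1,1)$.

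The converse is stated for all response lengths, so that it also applies in Section III. The model above is the case $m=1$.

**Theorem 2.** *Let $N\mid K$, $K\ge K_cN$ and $m\mid L$. Consider a scheme with the cyclic assignment (1) in which each worker sends $L/m$ symbols, each a linear function of the symbols of its messages. If every full-row-rank demand can be recovered from any $N-S$ workers, then $M\ge\frac KN(S+mK_c)$.*

Appendix B contains the proof and shows that the hypothesis on $K$ in [1] implies $K\ge K_cN$.

### B. RS- and LRC-Based Constructions

To apply Theorem 1 to a code of dimension $\kappa\ge K_c$, it suffices to force zeros using at most $\kappa-K_c$ linear conditions. At least $K_c$ independent words remain.

#### 1) Reed–Solomon codes

Let $K_c\le N-S$, and let $\mathcal C$ be a cyclic $[N,N-S,S+1]$ RS code. For any $\mathcal T$ of size $S+K_c$, vanishing outside $\mathcal T$ imposes $N-S-K_c$ conditions. Every such $\mathcal T$ therefore gives a scheme with $M=\frac KN(S+K_c)$.

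#### 2) Cyclic LRCs

Suppose that the positions of a cyclic $[N,\kappa,S+1]$ code split into groups of size $r+\delta-1$, and that any $r$ symbols of a group determine the others. Suppose also that the code attains the distance bound of [11], so that

$$
S=N-\kappa-(\delta-1)\left\lfloor\frac{\kappa-1}{r}\right\rfloor .
$$

Cyclic Tamo–Barg codes [12] provide examples.

Write $\kappa-K_c=ur+b$ with $u\ge 0$ and $0\le b<r$. There are at least $\kappa/r>u$ groups. Force zeros on $u$ whole groups and on $b$ positions of another, which takes at most $ur+b$ conditions. The remaining positions form an admissible set of size

$$
|\mathcal T|=N-u(r+\delta-1)-b=S+K_c+(\delta-1)\left\lfloor\frac{b+K_c-1}{r}\right\rfloor . \tag{4}
$$

If $b+K_c\le r$, which is the parameter range of [1, Sec. II-B], the load is $\frac KN(S+K_c)$. For all other $K_c\le\kappa$, Theorem 1 still gives a scheme, with $|\mathcal T|$ as in (4).

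Consider the example of [1], with $\mathbb F=\mathbb F_{13}$, $N=K=12$, $S=5$ and $K_c=3$. The code is spanned by the words $(2^{si})_{i\in[0:11]}$ for $s\in\{1,2,3,5,6,7\}$. All of them vanish at $x=2^0,\ldots,2^4$, so the distance is at least $6$ by the BCH bound. For $l=1,2,3$, let $c_l$ be the codeword with entries

$$
2^{(l+4)i}-2^{li}=(3^i-1)\,2^{li}.
$$

These entries vanish exactly when $3\mid i$, so $M=8$. At the nodes $\beta_j=2^{-j}$, $j=1,2,3$, we have $c_l(\beta_l)=-12=1$ and $c_l(\beta_j)=0$ for $j\ne l$. Hence $v_k=\sum_l2^{-lk}a_{l,k}c_l$, and for every demand the encoding matrix is

$$
\phi_{i,k}=(3^{\,i+k}-1)\bigl(a_{1,k}2^i+a_{2,k}4^i+a_{3,k}8^i\bigr).
$$

## III. Communication-Efficient Cyclic DLSC

Let $m\mid L$. As in [5] and [1], cut each $P_k$ into submessages $P_{k,0},\ldots,P_{k,m-1}$ of length $L/m$. Regard $P_{k,j}$ as message number $k+jK$ in a system with $mK$ messages. Since $N\mid K$, rule (1) assigns it to exactly the workers that hold $D_k$.

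The master needs the $mK_c$ sums $\sum_k a_{l,k}P_{k,j}$, which form the demand $\mathbf I_m\otimes\mathbf A$ of the new system. Applying Theorem 1 to that system proves the following.

**Theorem 3.** *Let $\mathbb F$ contain a primitive $N$-th root of unity, and let $N\mid K$ and $m\mid L$. Suppose that a length-$N$ cyclic code of minimum distance at least $S+1$ contains $mK_c$ independent words supported in $\mathcal T$. Then every demand $\mathbf A\in\mathbb F^{K_c\times K}$ can be recovered from any $N-S$ workers, with computation load $M=\frac KN|\mathcal T|$ and responses of length $L/m$.*

As in Corollary 1, the chain assumed in [1, Theorem 3] supplies such words with $|\mathcal T|=S+mK_c$. This recovers the load $\frac KN(S+mK_c)$. By Theorem 2, it is optimal among linear schemes with cyclic assignment once $K\ge K_cN$.

## IV. Conclusion

Over a field with a primitive $N$-th root of unity, cyclic DLSC requires only a cyclic code that corrects the stragglers and has $K_c$ independent words on a small support. Interpolation at roots of unity then supplies both the encoder and the decoder. The nested-code theorem of Mathew and Krishnan, its RS and LRC instances, and its communication-efficient form all follow from this one construction.

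### AI Statement

This note was written by Claude, an AI system developed by Anthropic.

## Appendix A. The Encoding Matrix of [1] as a Choice of Nodes

In the setting of Corollary 1, the construction of [1] has $\dim\mathcal C_l=k_l=k_1+l-1$. It uses a basis $g_e=(\alpha^{is_e})_i$, $e\in[0:k_{K_c}-1]$, whose first $k_l$ members span $\mathcal C_l$. The basis is ordered so that $c_1$ has a nonzero coefficient on $g_{k_1-1}$. Column $k$ of the encoding matrix is defined as the word of $x^{-k}\mathcal V$ whose coefficient on $g_{k_l-1}$ is $a_{l,k}$ for every $l$.

Put $\beta_l=\alpha^{-s_{k_l-1}}$. The geometric sum $g_e(\alpha^{-s_f})$ equals $N$ if $e=f$ and $0$ otherwise. The coefficient of a codeword $c$ on $g_{k_l-1}$ is therefore $c(\beta_l)/N$. Thus the condition defining column $k$ in [1] is (3) with its right side multiplied by $N$.

It remains to check (2) for these nodes. If $v\in\mathcal V$ vanishes at all of them, its last $K_c$ basis coefficients are zero, so $v\in\mathcal C_1$. Choose $\lambda$ so that $v-\lambda c_1$ is zero at one position of $\operatorname{supp}(c_1)$. This word of $\mathcal C_1$ has smaller weight than $c_1$, so $v=\lambda c_1$. Since $c_1(\beta_1)\ne0$, we get $v=0$. The map in (2) is therefore injective, and it is bijective because $\dim\mathcal V=K_c$. ∎

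One may also read [1] as allowing $\alpha$ to lie in an extension field, with only the entries of the $g_e$ in $\mathbb F$. Our proof still applies. Every codeword vanishes at all $N$-th roots of unity other than the elements $\alpha^{-s_e}\in\mathbb F$, so the nodes lie in $\mathbb F$.

## Appendix B. Proof of Theorem 2

We use the same cut-set count as [1, Appendix C]. The pigeonhole step that precedes it there, and also appears in [8, Lemma 3], is unnecessary under (1): the $K_c$ fragments $D_0,D_N,\ldots,D_{(K_c-1)N}$ are all held by exactly the workers indexed by $\mathcal T$.

Demand these $K_c$ messages, and set all other messages to zero. Choose $S$ stragglers, as many as possible of them in $\mathcal T$. At most $\max(|\mathcal T|-S,0)$ received responses can be nonzero. They depend linearly on $K_cL$ arbitrary symbols and must determine them, so

$$
\max(|\mathcal T|-S,0)\,\frac Lm\ge K_cL .
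$$

Hence $|\mathcal T|\ge S+mK_c$, and $M\ge\frac KN(S+mK_c)$. ∎

The converses in [1, Theorem 2 and Appendix C] assume $K>(K_c-1)\binom N\rho$, where $\rho=N-S-mK_c+1\ge1$. If $K_c\ge2$, then $\rho\le N-1$, so $\binom N\rho\ge N$ and the integer $K/N$ is at least $K_c$. If $K_c=1$, then $K\ge K_cN$ holds automatically. Theorem 2 therefore contains both converses.
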